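# Sharp Asymptotic Bounds for Making Feature Maps from Parallel Threshold Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CDFI algorithm of Laird and Gamble cuts $\{1,\dots,N\}$ into $h$ intervals of probability $1/h\pm\epsilon$. It uses parallel processes that share one sample stream and compare each sample with one threshold apiece. We determine the best sample size for algorithms of this kind, up to an error $o(\epsilon^{-2}\ln N)$, when $h\epsilon\to0$ and $N$ is superpolynomial in $1/\epsilon$. If $k$ processes pool their observations $r$ times, where $k/h^2\to\infty$ and $r\ln k=o(\ln N)$, the answer is $c\,\epsilon^{-2}\max\{0,\ln N-r\ln(1/\epsilon)\}$, with an explicit constant $c$. For large $h$, this constant is about $1.268$ under Laird and Gamble's bound on point masses, and it tends to $\pi^2/8$ as that bound is tightened. If the processes never interact and each cut is computed from the observations of only $o(h)$ of them, the answer is $2\epsilon^{-2}\ln N$.

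**Keywords.** Feature map, PAC-learning, lower bound, noisy binary search, rounds of communication.

## 1. Introduction

### 1.1. The CDFI algorithm

Let $\mathbf p$ be an unknown distribution on $X=\{1,\dots,N\}$, with cumulative distribution function $P$. A one-dimensional *feature map* with $h\ge2$ regions is a sequence of cuts $0=m_0<m_1<\dots<m_h=N$. It is *correct* if

$$|P(m_i)-P(m_{i-1})-1/h|\le\epsilon\qquad(1\le i\le h).\tag{1}$$

The CDF-Inversion (CDFI) algorithm of Laird and Gamble (1991) assigns one process to each cut. Process $i$ conducts a binary search for the $i/h$ quantile, deciding each step by counting the samples that fall below its current threshold. The processes read the same samples and have no other contact. With the basic oracle, confidence $1-\delta$ costs about $8\epsilon^{-2}\log_2N\cdot\ln(2h\log_2N/\delta)$ samples. Laird and Gamble's experiments show growth proportional to $\epsilon^{-2}\log N$ and identify this sampling as the bottleneck. We ask how much of it is unavoidable.

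The search for a single quantile is now well understood. Karp and Kleinberg (2007) found its order of complexity, and Gretta and Price (2024) found the leading constant. Running the latter algorithm in each process, with tolerance about $\epsilon/2$, suggests a cost of $2\epsilon^{-2}\ln N$ for a map.

The lower bounds in those papers do not settle the question, for two reasons. First, the cuts of a correct map need not be accurate quantiles: (1) lets $P(m_i)$ stray from $i/h$ by as much as $h\epsilon/2$. Indeed, a learner that stores its samples needs only about $1/(h\epsilon^2)$ of them, up to a logarithmic factor (Chaudhuri, Motwani, & Narasayya, 1998). Second, processes that share samples also share noise. Two nearby thresholds give the same answer on almost every sample, so most of the noise cancels when their answers are subtracted.

### 1.2. Threshold protocols: A definition

A *protocol* consists of $k$ processes with a common random seed. It runs for at most $r$ rounds, under the following rules.

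- At each time $t$, every process chooses a threshold $y\in\{0,\dots,N\}$. One fresh sample $x_t$ is drawn from $\mathbf p$, and each process receives the bit that says whether $x_t\le y$.
- A threshold may depend on the seed, on all bits from earlier rounds, and on the process's own bits in the current round.
- At the end of a round all bits are pooled. The decision to end a round may depend on all bits received so far.
- After the last round, the cuts are computed from the pooled bits and the seed.

Memory and computation are unlimited. The *sample size* $\nu$ is the largest number of samples that the protocol ever draws.¹

A protocol has *fan-in* $s$ if it has one round, of fixed length, and each cut is computed from the seed and the bits of a prescribed set of at most $s$ processes. The CDFI algorithm has fan-in 1.

Fix $0<\delta<1$ and $0<\alpha\le1/2$. We use the following condition, which Laird and Gamble impose with $\alpha=1/2$.

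**Mappability Condition:** *Every $x\in X$ has $\mathbf p(x)<\alpha\epsilon$.*

A protocol is *valid* if, on every distribution satisfying this condition, it outputs a correct map with probability at least $1-\delta$. All asymptotic statements refer to sequences of parameters for which

$$h\epsilon\to0\qquad\text{and}\qquad\ln(1/\epsilon)=o(\ln N).\tag{2}$$

The number $h$ may be fixed or growing. Note that $h$ and $1/\epsilon$ are both $N^{o(1)}$.

### 1.3. Summary of the results

Put $\sigma_i=\sqrt{(i/h)(1-i/h)}$. Define $\kappa$ and $c$ by

$$S(x)=\sum_{i=1}^{h-1}\max(\alpha,x\sigma_i),\qquad S(\kappa)=h,\qquad c=8/\kappa^2.$$

Suppose that (2) holds, that $r\ln(2k)=o(\ln N)$, and that $k/h^2\to\infty$. We prove that the least sample size of a valid protocol is

$$\frac{c}{\epsilon^2}\Big[\big(\ln N-r\ln(1/\epsilon)\big)_++o(\ln N)\Big],\tag{3}$$

where $x_+=\max(x,0)$. The lower bound (Theorem 2) does not need the assumption $k/h^2\to\infty$. The upper bound is in Theorem 5. Thus each pooling is worth a reduction of $N$ by a factor of about $1/\epsilon$. The bottleneck persists until $r$ reaches about $\ln N/\ln(1/\epsilon)$.

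Some values of the constant are as follows.

| Setting | $c$ |
|---|---|
| $h=2$ | $1/2$ |
| $h=10$, $\alpha=1/2$ | $\approx1.153$ |
| $h\to\infty$, $\alpha=1/2$ | $\approx1.268$ |
| $h\to\infty$, then $\alpha\to0$ | $\pi^2/8\approx1.234$ |

Our second result concerns the original architecture. Under (2), the least sample size with fan-in $o(h)$ is $(2+o(1))\epsilon^{-2}\ln N$, however many processes are available (Theorem 6). So for large $h$, inverting the distribution function is asymptotically optimal when cuts are computed locally. A single global pooling lowers the constant, because it allows the cuts to drift away from the quantiles together.

Rounds of communication have been studied for noiseless parallel search (Snir, 1985) and for agents with independent observations (Rajagopal & Wainwright, 2007; Tao, Zhang, & Zhou, 2019). Our definition of a round follows the last of these. To our knowledge, neither the tradeoff (3) for shared samples nor the lower bound for small fan-in has appeared before.

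Several tools are borrowed. Hiding a small mass at a random place is the standard hard instance for one quantile (see Aamand et al., 2025). Our use of Hölder's inequality follows Arimoto's (1973) strong converse. Lemma 3 adapts an argument of Bárány, Csóka, Károlyi, and Tóth (2017), who extend work of Bárány and Grinberg (2015). Lemma 4 is a version of the main lemma of Gretta and Price.

The appendix verifies the following facts, which hold for $0<\gamma<1/2$:

$$2<\kappa<5,\quad\kappa\sigma_i\le2,\quad S((1-2\gamma)\kappa)\le(1-\gamma)h,\quad S((1+2\gamma)\kappa)\ge(1+\gamma)h.\tag{4}$$

Throughout, $\beta$ and $\gamma$ are small constants, fixed before the limit (2) is taken. The constants in $O(\beta)$ and $O(\gamma)$ depend only on $\alpha$. Other implied constants may also depend on $\beta$ and $\gamma$. We write

$$C(q,a)=\frac{a^2}{8q(1-q)}.$$

## 2. The lower bound

### 2.1. Hiding one cluster

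A *slot* is a run of $w=\lceil4/\alpha\rceil$ consecutive nodes, and a *stretch* is a run of $L$ consecutive slots. To *hide a cluster* of mass $a$ in a stretch, choose a slot $\theta$ uniformly and spread the mass evenly over it. The rest of the stretch gets no mass. The cluster has *level* $q$ if the mass to the left of the stretch is $q-a/2$. When $a\le3\epsilon$, its nodes satisfy the Mappability Condition.

**Lemma 1.** *For every $0<\beta\le1/8$ there are $K\ge1$ and $\eta>0$ with the following property. Hide a cluster of mass $a\le\eta q(1-q)$ at level $q$, with all masses outside its stretch fixed. A protocol with $k$ processes, $r$ rounds and sample size $\nu$ can name $\theta$ with probability at most*

$$(Kk)^r\exp\Big\{-\beta\big[\ln L-r\ln(1/a)-(1+5\beta)C(q,a)\,\nu\big]\Big\}.$$

**Proof.** Fix the seed, and write $\sigma^2=q(1-q)$ and $C=C(q,a)$. Call a time *live* if its sample falls in the cluster. Describe a live sample by its position within the slot, and any other sample by its value. These descriptions are independent of $\theta$.

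At the end of each round, give the protocol all descriptions so far. For every threshold placed in the stretch at a live time, also reveal whether its slot is before, equal to, or after $\theta$. This record determines all the bits. With the same descriptions, another value $\theta'$ produces the same record exactly when it compares with those slots as $\theta$ does. Given the record, therefore, $\theta$ is uniform on an interval of slots. We bound how fast this interval shrinks.

*One process.* Condition on the record at the start of a round, and let the interval then have length $\ell$. Choose a process, and let it follow its strategy for this round indefinitely. After $m$ samples, *mark* the two end slots of the interval and every slot in which the process has placed a threshold at a live time. Put

$$Y(m)=\frac{\ell}{\max(1,\ \text{distance from }\theta\text{ to the nearest marked slot})}.$$

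We claim that, with $K_1$ depending only on $\beta$,

$$E\,Y(m)^\beta\le K_1(1+am/\sigma^2)^\beta\,e^{\beta(1+4\beta)Cm}.\tag{5}$$

Given $\theta$ and the bits of this process, the samples are independent, each conditioned to lie on one side of its threshold. For a threshold in the stretch, either side has mass at least $\sigma^2/2$. The corresponding time is therefore live with conditional probability at most $2a/\sigma^2$. Extra marks only increase $Y$. Hence it suffices to prove (5) for the variable $\tilde Y$ obtained by replacing the live times with times selected independently of everything else, each with probability $2a/\sigma^2$.

Let $Q$ be the law under which every threshold in the stretch is answered by a fresh coin of bias $q$, with everything else unchanged. Under $Q$, the marks defining $\tilde Y$ are independent of $\theta$. If there are $n$ marks, at most $3nx$ values of $\theta$ make the denominator of $\tilde Y$ at most $x$. So $\tilde Y\ge y$ has conditional probability at most $3n/y$, and the conditional mean of $\tilde Y^{1-\beta}$ is at most $(3n)^{1-\beta}/\beta$. By Jensen's inequality,

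$$E_Q\,\tilde Y^{1-\beta}\le\beta^{-1}(6+6am/\sigma^2)^{1-\beta}.\tag{6}$$

The likelihood ratio of the true law to $Q$ is $\Lambda=\prod_{t\le m}(1+Z_t)$. Here $Z_t=0$ for a threshold outside the stretch. For a threshold $y$ in the stretch, with answer $b$, we have $Z_t=(P(y)-q)(b-q)/\sigma^2$. Given $\theta$ and the past, $Z_t$ has mean zero and variance at most $2C$ under $Q$, and $|Z_t|\le\eta$.

Let $\rho=(1-\beta)/(1-2\beta)$. For small $\eta$, Taylor's theorem bounds the conditional mean of $(1+Z_t)^\rho$ by $1+(1+\beta)\rho(\rho-1)C$. Hence

$$(E_Q\Lambda^\rho)^{1/\rho}\le e^{(1+\beta)(\rho-1)Cm}\le e^{\beta(1+4\beta)Cm}.\tag{7}$$

Since $1/\rho+\beta/(1-\beta)=1$, Hölder's inequality applied to $E_Q[\Lambda\tilde Y^\beta]$ gives (5) from (6) and (7).

*One round.* Suppose that the round lasts $T$ samples and leaves an interval of length $\ell'$. Every slot closer to $\theta$ than the nearest mark of any process remains possible. So $\ell/\ell'$ is at most the largest of the $k$ values $Y(T)$.

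Put $\lambda=\beta(1+5\beta)C$ and $m_*=\lceil1/C\rceil$. Then $1\le Cm_*\le2$ and $1+anm_*/\sigma^2\le17n/a$ for $n\ge1$. Split according to the value of $n$ for which $(n-1)m_*\le T<nm_*$. Since $Y$ is nondecreasing, (5) gives

$$E\big[(\ell/\ell')^\beta e^{-\lambda T}\big]\le kK_1e^{\lambda m_*}\sum_{n\ge1}(17n/a)^\beta e^{-\beta^2n}\le Kk\,a^{-\beta}.$$

*All rounds.* Add empty rounds if necessary, and let $L'$ be the final length of the interval. Applying the last inequality to each round in turn gives

$$E(L/L')^\beta\le e^{\lambda\nu}(Kk\,a^{-\beta})^r.$$

The probability of naming $\theta$ is at most $E(1/L')\le E(1/L')^\beta$, and the lemma follows. □

### 2.2. Forcing a cut into a cluster

A protocol is not obliged to find any particular cluster, since it can place a cut beside it. We arrange $h-1$ obstacles so that going around all of them leaves too much mass for the last region.

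**Theorem 2.** *Assume (2) and $r\ln(2k)=o(\ln N)$, and fix $\gamma_0>0$. Suppose that a protocol with $k$ processes and $r$ rounds has sample size*

$$\nu\le c\,\epsilon^{-2}\big[(1-\gamma_0)\ln N-r\ln(1/\epsilon)\big].$$

*Then on some distribution satisfying the Mappability Condition, it outputs a correct map with probability $o(1)$.*

**Proof.** For $0<i<h$ put

$$a_i=(1-\gamma/2)\max\big(\alpha,(1+2\gamma)\kappa\sigma_i\big)\,\epsilon.$$

By (4), $\alpha\epsilon/2\le a_i\le3\epsilon$ and $\sum a_i>h\epsilon$. Choose $0<\zeta<\min a_i$ with $h\zeta<\sum a_i-h\epsilon$, and define

$$u_0=0,\qquad u_i=u_{i-1}+1/h+\epsilon-a_i+\zeta.$$

The open interval $U_i=(u_i,u_i+a_i)$ contains $u_{i-1}+1/h+\epsilon$. Also $u_{h-1}+1/h+\epsilon<1$.

Every correct map has $P(m_i)\in U_i$ for some $i$. Otherwise (1) gives $P(m_i)\le u_i$ by induction on $i$, and the last region has mass greater than $1/h+\epsilon$.

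Successive values $u_i$ differ by at least $1/h-2\epsilon$, so the $U_i$ are disjoint. Moreover,

$$u_i\ge i(1/h-2\epsilon),\qquad1-u_i-a_i\ge(h-i)(1/h-2\epsilon).$$

The midpoint $q_i$ of $U_i$ therefore satisfies $q_i(1-q_i)\ge(1-2h\epsilon)^2\sigma_i^2$. Since $\sigma_i^2\ge1/(2h)$, we get $a_i/(q_i(1-q_i))=O(h\epsilon)=o(1)$.

Now lay the unit interval of mass on $X$ from left to right. If $a_i<\alpha\epsilon$, put the portion $U_i$ on a single node. Otherwise hide it as a cluster in a stretch of its own, with $L=\lfloor N/(2hw)\rfloor$, independently of the other clusters. Put the remaining portions on $O(1/\epsilon)$ fixed nodes, each of mass less than $\alpha\epsilon$.

If $U_i$ is on a single node, $P(m_i)\in U_i$ is impossible. If it is a cluster, $P(m_i)\in U_i$ implies that $m_i$ lies in the hidden slot. In that case the maximum defining $a_i$ is attained by its second term, so

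$$C(q_i,a_i)\le(1+O(\gamma))\,\epsilon^2/c.$$

Condition on the other clusters and apply Lemma 1. We have $\ln L=(1-o(1))\ln N$, $\ln(1/a_i)\le\ln(1/\epsilon)+O(1)$, and $(Kk)^r=N^{o(1)}$. The probability that $m_i$ lies in the hidden slot is thus at most

$$N^{-\beta(\gamma_0-O(\beta)-O(\gamma))+o(1)}.$$

For small $\beta$ and $\gamma$, the sum over $i$ tends to zero. This bounds the average success probability over our distributions, and hence the success probability on one of them. □

## 3. An algorithm that meets the bound

A threshold test is less noisy in the tails than near the median. Our algorithm therefore finds closely spaced candidate cuts in the tails and widely spaced ones in the middle. It then uses the freedom in the tails to cancel the error that accumulates in the middle.

### 3.1. Choosing among candidate cuts

**Lemma 3.** *For $0<i<h$, let $\Gamma_i\subseteq\mathbb R$ be a closed set that meets every closed interval of length $g_i$. Suppose that $g_i\le2\epsilon'$ and $\sum g_i\le h\epsilon'$. Then there are $e_i\in\Gamma_i$ such that, with $e_0=e_h=0$, we have $|e_i-e_{i-1}|\le\epsilon'$ for $1\le i\le h$.*

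**Proof.** Put $A_1=[-\epsilon',\epsilon']$ and $A_{i+1}=(A_i\cap\Gamma_i)+[-\epsilon',\epsilon']$. Suppose that $A_i$ is a closed interval of length at least $2\epsilon'$. Then $A_i\cap\Gamma_i$ is nonempty and has no gap longer than $2\epsilon'$, so $A_{i+1}$ is such an interval too. Furthermore, $\max A_{i+1}\ge\max A_i-g_i+\epsilon'$. Hence $\max A_h\ge h\epsilon'-\sum g_i\ge0$, and by symmetry $\min A_h\le0$. So $0\in A_h$, and tracing the construction backward gives the $e_i$. □

### 3.2. Searching alone

It is convenient to allow real thresholds. Let the seed supply independent uniform variables $V_t\in[0,1)$. The test $x_t-V_t\le y$ is the same as $x_t\le\lfloor y+V_t\rfloor$. It succeeds with probability $F(y)$, where $F$ is the linear interpolation of $P$ on $[0,N]$.

For a level $\tau$ and a width $a$, the *target* is the interval

$$J=\{y:|F(y)-\tau|\le a/2\}.$$

The slope of $F$ is less than $\alpha\epsilon$. In our applications $a\ge\alpha\epsilon/2$ and $\tau\pm a/2\in[0,1]$, so the uniform density on $[0,N]$ gives $J$ weight at least $1/(2N)$.

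The next lemma uses the median-weight search of Horstein (1963) and Burnashev and Zigangirov (1974), with the screening idea of Gretta and Price (2024). We include a proof because we need an arbitrary starting density and uniformity in $\tau$.

**Lemma 4.** *Fix $0<\gamma<1$, and let $a/(\tau(1-\tau))$ be sufficiently small in terms of $\gamma$. Given $H>0$ and a positive probability density $f$ on $[0,N]$, one process can use $\lceil(1+\gamma)H/C(\tau,a)\rceil$ samples to list at most $30/\gamma$ points. If $\int_Jf\ge e^{-H}$, the list misses $J$ with probability at most $e^{-\gamma^2H/60}$.*

**Proof.** Write $\sigma^2=\tau(1-\tau)$, $C=C(\tau,a)$ and $\beta=\gamma/30$, and let $m$ be the stated number of samples. At each step, test the median $y$ of $f$ and obtain a bit $b$. Put $Z=a(b-\tau)/(2\sigma^2)$. Multiply $f$ by $1+Z$ to the left of $y$ and by $1-Z$ to the right. The result is again a positive probability density.

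The weight $W=\int_Jf$ is multiplied by $1+\mu Z$, where $\mu\in[-1,1]$ is determined before the sample. We have $\mu=1$ when $y$ is to the right of $J$, and $\mu=-1$ when it is to the left. Whenever $|Eb-\tau|\le a/2$, Taylor's theorem gives

$$E(1+\mu Z)^{-\beta}=1-\beta\mu EZ+\beta(1+\beta)\mu^2C\,(1+O(a/\sigma^2)),\qquad|EZ|\le2C.$$

Call the step a *hit* if $y\in J$. For a hit, the mean above is at most $1+4\beta C$. For any other step, monotonicity in $Eb$ shows that the worst case is $Eb=\tau+\mu a/2$. There $\mu EZ=2C$, so the mean is at most $1-\beta(1-2\beta)C$.

If $G_t$ counts the hits in the first $t$ steps, it follows that

$$W_t^{-\beta}\exp\big\{\beta C\,[(1-2\beta)(t-G_t)-4G_t]\big\}$$

is a supermartingale. It starts at a value at most $e^{\beta H}$, and $W_m\le1$. By Markov's inequality,

$$\Pr(G_m\le\beta m)\le e^{\beta H-\beta(1-7\beta)Cm}\le e^{-\beta\gamma H/2}.$$

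Sort the $m$ tested points and list every $\lceil\beta m\rceil$-th one. The hits are consecutive in sorted order, so the list contains one whenever $G_m>\beta m$. □

### 3.3. The complete algorithm

For $0<i<h$ put

$$g_i=\max\big(\alpha,(1-2\gamma)\kappa\sigma_i\big)\epsilon,\qquad a_i=g_i-\gamma\epsilon,\qquad\Delta_i=\min(i,h-i)\,\epsilon.$$

For each integer $j$ with $|j\gamma\epsilon|\le\Delta_i$, assign two processes to the target with level $\tau=i/h+j\gamma\epsilon$ and width $a=a_i$. There are at most $h^2/\gamma$ targets. Each has $\tau(1-\tau)=(1+O(h\epsilon))\sigma_i^2$, and hence

$$\frac{a}{\tau(1-\tau)}=o(1),\qquad C(\tau,a)\ge(1-O(\gamma))\,\epsilon^2/c.\tag{8}$$

If $r\ln(1/\epsilon)<\gamma\ln N$, put $r'=0$. Otherwise put $r'=\min(r-2,\lfloor\ln N/\ln(1/\epsilon)\rfloor)$. Let $B=\lfloor1/(\epsilon\ln(1/\epsilon))\rfloor$, and let $K$ be a sufficiently large constant.

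To *measure* a threshold is to estimate its success probability within $\gamma\epsilon/4$, with failure probability at most $\epsilon^3$. By Hoeffding's inequality, this takes $O(\epsilon^{-2}\ln(1/\epsilon))$ samples. All pairs of processes run the following algorithm simultaneously.

> **Algorithm 1** (for one target). Start with the uniform density $f$. If $r'=0$, go to step 3.
>
> 1. *(One round.)* Run Lemma 4 on a copy of $f$, with level $\tau$, width $\epsilon/\sqrt\gamma$ and $H=\ln(2N)$. Measure the listed points. Let $z$ be the one whose estimate $\hat F(z)$ is nearest to $\tau$.
>
> 2. *(Repeat for $r'$ rounds.)* Let $0=y_0<\dots<y_B=N$ divide $f$ into equal weights. For each $0<j<B$, let one process test $y_j$ and the other test $z$ on the same $\lceil K\epsilon^{-1}\ln(1/\epsilon)\rceil$ samples.
>
>    After pooling, call $y_j$ *high* if $\hat F(z)$ plus the average of (bit at $y_j$) $-$ (bit at $z$) is at least $\tau$. Call $y_B$ high as well. Let $I=[y_{j-1},y_j]$, where $y_j$ is the first high point. Replace $f$ by $f\cdot(1+B\mathbf 1_I)/2$.
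>
> 3. *(One round.)* Run Lemma 4 on $f$, with level $\tau$, width $a$ and $H=(1+3\gamma)\ln N-r'\ln(1/\epsilon)$. If $r'>0$, sort the $2r'$ endpoints of the intervals $I$ and add every $\lceil\gamma r'\rceil$-th one to the list. Measure $\lfloor y\rfloor$ and $\lceil y\rceil$ for each listed $y$.

After the last pooling, output any sequence of measured nodes whose estimated region masses are all within $(1-\gamma/2)\epsilon$ of $1/h$. Finding one is a reachability problem in a layered graph.

**Theorem 5.** *Assume (2), $r\ln(2k)=o(\ln N)$, and $k/h^2\to\infty$. The least sample size of a valid protocol with $k$ processes and $r$ rounds is given by (3).*

**Proof.** Theorem 2 gives the lower bound. For the upper bound we analyze Algorithm 1, which eventually uses at most $k$ processes and $r$ rounds. There are $O(h^2)=o(\epsilon^{-2})$ measurements and calls to Lemma 4. So with probability $1-o(1)$ every measurement is accurate, and every call whose weight hypothesis holds succeeds.

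*Each final list meets its target.* This is immediate if $r'=0$, so suppose that $r'>0$. Then $\ln(2k)=o(\ln N/r)=o(\ln(1/\epsilon))$, and therefore $h=\epsilon^{-o(1)}$. Step 1 gives $|F(z)-\tau|=O(\epsilon)$.

Consider a round of step 2. Say that $y_j$ is misjudged if it is left of $J$ and called high, or right of $J$ and not called high. By monotonicity, the probability of this is at most that of the same verdict at the nearer endpoint $y$ of $J$. There the difference of the two bits has mean $F(y)-F(z)$ and second moment $|F(y)-F(z)|=O(\epsilon)$. The wrong verdict requires its average to deviate by at least $a/4$. For large $K$, Bernstein's inequality bounds this probability by $\epsilon^2$.

If no point is misjudged, $I$ meets $J$. So $I$ misses $J$ with conditional probability at most $\epsilon$ in each round. By Markov's inequality, except with probability $O(h^2\epsilon)=o(1)$, no target has more than $\gamma r'$ such rounds.

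If an endpoint of $I$ lies in $J$ in more than $\gamma r'$ rounds, the endpoints added in step 3 include a point of $J$. Otherwise $J\subseteq I$ in at least $(1-2\gamma)r'$ rounds, and step 2 ends with

$$\int_Jf\ \ge\ (2N)^{-1}2^{-r'}B^{(1-2\gamma)r'}\ \ge\ e^{-H}.$$

Here we used $\ln B=(1-o(1))\ln(1/\epsilon)$ and $r'\ln(1/\epsilon)\le\ln N$. In this case Lemma 4 supplies a point of $J$.

*The output is correct.* Let $\Gamma_i$ consist of the numbers $P(x)-i/h$ for measured nodes $x$, together with all reals of absolute value at least $\Delta_i$. We check that it meets every closed interval $U$ of length $g_i$.

We may assume that $U\subseteq(-\Delta_i,\Delta_i)$. Then $i/h+U$ contains $[\tau-a_i/2,\tau+a_i/2]$ for one of our levels $\tau$. So it contains $F(y)$ for a listed $y$. The values $P(\lfloor y\rfloor)$ and $P(\lceil y\rceil)$ lie on either side of $F(y)$ and differ by less than $\alpha\epsilon\le g_i$. One of them therefore lies in $i/h+U$.

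By (4), Lemma 3 applies with $\epsilon'=(1-\gamma)\epsilon$. Its solution has $|e_i|\le\min(i,h-i)\epsilon'<\Delta_i$, so it comes from measured nodes. Estimated region masses err by at most $\gamma\epsilon/2$. Hence these nodes pass the output test, and any sequence that passes satisfies (1).

*Sample size.* The search in step 1 costs $O(\gamma)\epsilon^{-2}\ln N$. Each round of step 2 costs $O(\epsilon^{-2})$, so step 2 and all the measurements cost $o(\epsilon^{-2}\ln N)$. By (8), the search in step 3 costs at most $(1+O(\gamma))c\,\epsilon^{-2}H$, where

$$H\le(\ln N-r\ln(1/\epsilon))_++5\gamma\ln N.$$

Since $\gamma$ is arbitrary, (3) follows. □

## 4. Feature maps with small fan-in

The final step of Algorithm 1 coordinates all the cuts. We now show that the gain is lost without such coordination. In our hard distributions, the cuts that are easy to find lie on parallel tracks, and a correct map must stay on one track. The displacement along a track is a sum of many hidden bits, of which each process can learn only a bounded number.

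**Theorem 6.** *Assume (2) and $1\le s=o(h)$. The least sample size of a valid protocol of fan-in $s$, with no limit on the number of processes, is $(2+o(1))\epsilon^{-2}\ln N$. This is attained with fan-in 1 and $h-1$ processes.*

For the upper bound, process $i$ runs Lemma 4 from the uniform density, with $\tau=i/h$, $a=(1-2\gamma)\epsilon$ and $H=\ln(2N)$. It measures the floor and ceiling of each listed point, and outputs the node whose estimate is nearest to $i/h$. With probability $1-o(1)$ all searches and measurements succeed. Since $a\ge\alpha\epsilon$, some measured node $x$ then has $|P(x)-i/h|\le a/2$. So $|P(m_i)-i/h|\le\epsilon/2$, which gives (1). The cost is at most $(2+O(\gamma))\epsilon^{-2}\ln N$.

For the lower bound, fix $\gamma_0>0$ and suppose that $\nu\le(2-\gamma_0)\epsilon^{-2}\ln N$. The rest of this section constructs a random distribution on which the success probability is $o(1)$.

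### 4.1. The tracks

Choose $\gamma$ small relative to $\gamma_0$. Then choose an integer $M\ge2$ with

$$\frac{1+1/M}{1+\gamma}+\frac2M<1,\qquad\frac1{1-1/M}\le1+\gamma.\tag{9}$$

Let $T$ be the largest integer with $T\equiv M\pmod{M^2}$ and $hT(1+\gamma)\epsilon\le1$, and put $d=1/(hT)$. Then $T\to\infty$ and $(1+\gamma)\epsilon\le d\le(1+\gamma+o(1))\epsilon$. We measure cumulative mass in units of $d$, so that an ideal region has length $T$.

Call the multiples of $M^2$ *pins*, and the intervals between consecutive pins *windows*. For $n\ge0$, *block* $n$ is the interval $[4MTn,4MT(n+1)]$. Since $M$ divides $T$, each block is a union of windows. Define

$$D(v,v')=\min_{j\in\mathbb Z}\max(|j|,\,|v-v'-jT|).$$

This function satisfies the triangle inequality, and we have $D(v,v')\le|v-v'|$ and $D(v,v+T)\le1$. Points at ordinary distance at least $2MT$ have $D\ge M$.

Distinct pins also have $D\ge M$. To see this, suppose that pins $v,v'$ satisfy $|j|<M$ and $|v-v'-jT|<M$. The number $v-v'-jT$ is a multiple of $M$, so it is zero. It is also congruent to $-jM$ modulo $M^2$. Hence $j=0$ and $v=v'$.

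Let $A_n$ consist of the half-line $(-\infty,4MTn]$ and all pins up to the midpoint of block $n$. Put

$$\psi_n(v)=\min\big(1,D(v,A_n)/M\big).$$

By the preceding remarks, $\psi_n$ is 0 to the left of block $n$, is 1 to its right, and is 0 or 1 at every pin. Take independent fair bits $\xi_0,\xi_1,\dots$ and set

$$\psi=\sum_n\xi_n\psi_n,\qquad\Phi(v)=v+\psi(v),\qquad\Gamma=\{v:\Phi(v)\in\mathbb Z\}.$$

Only one term of $\psi$ varies on each block, and an interval of length $T$ meets at most two blocks. Therefore

$$|\psi(v)-\psi(v')|\le|v-v'|/M,\qquad|\psi(v+T)-\psi(v)|\le2/M.$$

The set $\Gamma$ contains every pin. It divides each window into at most $2M^2$ pieces, with lengths between $1/2$ and $1+\gamma$. For a window in block $n$, this division depends only on $\xi_n$. Finally,

$$v,v'\in\Gamma\ \text{ and }\ |v'-v-T|\le\epsilon/d\quad\Longrightarrow\quad\Phi(v')-\Phi(v)=T.\tag{10}$$

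Indeed, the integer $\Phi(v')-\Phi(v)-T$ equals $[\Phi(v')-\Phi(v+T)]+[\psi(v+T)-\psi(v)]$. By (9), its absolute value is less than 1.

### 4.2. Hiding the tracks

Consider the windows that, in units of probability, lie within $[1/2-\gamma,1/2+\gamma]$. Give them consecutive runs of nodes of $X$, called *areas*, in their natural order. Each area consists of $\lfloor N^\gamma\rfloor$ *compartments*. Each compartment consists of $2M^2$ stretches of $L=\lfloor N^{1-2\gamma}\rfloor$ slots.

In each area, choose one compartment uniformly and call it *occupied*. If the $j$-th piece of the window has length $x$, hide a cluster of mass $xd$ in the $j$-th stretch of that compartment. Make all choices of compartments and slots independently of each other and of the bits $\xi_n$, choosing slots even in stretches that go unused.

Put the remaining mass on $O(1/\epsilon)$ fixed nodes before and after the areas, each of mass less than $\alpha\epsilon$. The construction uses $N^{1-\gamma+o(1)}$ nodes and satisfies the Mappability Condition.

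Say that a process *enters* a window if it places a threshold in that window's occupied compartment. We claim that, for some constant $K$, a given process enters $K$ or more windows with probability at most $1/N$.

To prove this, let $Q$ be the law that answers every threshold in an area with a fresh coin, whose bias is the midpoint of that window in units of probability. Under $Q$, the thresholds are independent of the occupied compartments. So entering $K$ windows has $Q$-probability at most $(\nu/\lfloor N^\gamma\rfloor)^K$. Each true bias differs from its replacement by $O(M^2\epsilon)$. The likelihood ratio therefore satisfies

$$E_Q\Lambda^2\le(1+O(M^4\epsilon^2))^\nu=N^{O(M^4)}.$$

By the Cauchy–Schwarz inequality, the true probability is at most $N^{O(M^4)-\gamma K/2+o(1)}$. A large $K$ proves the claim.

### 4.3. Two distant cuts cannot agree

Let $i=\lceil(1-\gamma)h/2\rceil$ and $j=\lfloor(1+\gamma)h/2\rfloor$, and write $v_l=P(m_l)/d$. A correct map has $|P(m_l)-l/h|\le h\epsilon=o(1)$. So all of its cuts $m_i,\dots,m_j$ lie in areas.

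If such a cut has $v_l\notin\Gamma$, it lies in the hidden slot of some cluster. Every cluster has $C(q,a)\le(1+O(\gamma))\epsilon^2/2$. Condition on all random choices in the distribution except that cluster's slot. Lemma 1, with $r=1$, $k=s$ and small $\beta$, bounds the probability that $m_l$ lies in the slot by $N^{-\Omega(1)}$. There are only $N^{o(1)}$ pairs of cuts and clusters. So, apart from an event of probability $o(1)$, correctness implies $v_i,\dots,v_j\in\Gamma$.

In that case (1) and (10) give

$$\psi(v_j)-\psi(v_i)=(j-i)T-(v_j-v_i).$$

Let $z_i,z_j$ be the left ends of the windows whose areas contain $m_i,m_j$, and let $n_i,n_j$ be their blocks. These four numbers are determined by the two cuts alone. Since $v_j-v_i\ge(j-i)(T-1)$, we obtain

$$n_j-n_i\ge\frac{\gamma h}{5M},\qquad\Big|\sum_{n_i<n<n_j}\xi_n-(j-i)T+z_j-z_i\Big|\le M^2+2.\tag{11}$$

It remains to show that (11) has probability $o(1)$. Generate the samples from independent uniform variables $\omega_t\in(0,1)$, so that $x_t\le y$ exactly when $\omega_t\le P(y)$. Condition on the $\omega_t$, the seed, and the chosen compartments and slots. The bits $\xi_n$ remain independent and fair.

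Outside the occupied compartments, $P(y)$ does not depend on these bits. Inside an occupied compartment, it depends on just one of them. The at most $2s$ processes responsible for $m_i$ and $m_j$ can therefore be simulated by a decision tree that reads $\xi_n$ only when one of them enters a window of block $n$. Stop the tree if it tries to read more than $2sK$ bits. By Section 4.2, this happens with overall probability at most $2s/N=o(1)$.

At any other leaf, $m_i$ and $m_j$ are fixed, and the unread bits are independent and fair. If the first condition in (11) holds, the sum in the second contains at least

$$\frac{\gamma h}{5M}-1-2sK=\Omega(h)$$

unread bits, because $s=o(h)$. Such a sum falls in a prescribed interval of bounded length with probability $O(h^{-1/2})=o(1)$. This completes the proof of Theorem 6. □

## 5. Conclusions

In the regime (2), the $\epsilon^{-2}\log N$ growth that Laird and Gamble observed is forced by their architecture. For large $h$, better oracles and searches can bring the sample size down to $(2+o(1))\epsilon^{-2}\ln N$ and no further. Under the assumptions of Theorem 5, one global pooling lowers the constant to $c$. Each further pooling saves about $c\,\epsilon^{-2}\ln(1/\epsilon)$ samples, until the leading term is gone.

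The lower bounds allow unlimited memory, but they depend on each process making one threshold test per sample. They do not apply to learners that inspect sample values. They are also asymptotic, and give no numerical guarantee at the small parameter values of the 1991 experiments.

Two questions remain. For large $h$, the constant is 2 at fan-in $o(h)$, while Algorithm 1 attains $c$ once the fan-in is much larger than $h^2$. We do not know what happens in between. Nor do we know the exact tradeoff when $r\ln k$ is comparable to $\ln N$, where the number of processes can itself speed up the search.

## Notes

1. Our lower bounds show that the success probability tends to zero. Truncating a run therefore extends them to the expected sample size of sequential procedures, such as CDFI with its sequential oracle, at the cost of a factor $1-\delta-o(1)$.

## Appendix: The constant $\kappa$

The function $S$ is convex, nondecreasing and unbounded, with $S(0)\le h/2$ and $S(2)\le h-1$. So $S(\kappa)=h$ has a unique solution, and $\kappa>2$. The graph of $S$ lies below the line through $(0,S(0))$ and $(\kappa,h)$ on $[0,\kappa]$, and above it beyond $\kappa$. This gives the last two inequalities of (4).

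The sequence $\sigma_0,\dots,\sigma_h$ is concave and vanishes at both ends, so $\sum\sigma_i\ge(h/2)\max\sigma_i$. Since $\kappa\sum\sigma_i\le h$, we get $\kappa\sigma_i\le2$. As $\max\sigma_i\ge\sqrt2/3$, it follows that $\kappa<5$.

As $h\to\infty$, the Riemann sums $S(x)/h$ converge, and $\kappa$ tends to the solution of

$$\int_0^1\max\big(\alpha,\kappa\sqrt{q(1-q)}\big)\,dq=1.$$

For $\alpha=1/2$ this equation reads $\kappa\arccos(1/\kappa)-\sqrt{1-\kappa^{-2}}=2$, which gives $\kappa\approx2.512$ and $c\approx1.268$. As $\alpha\to0$, the identity $\int_0^1\sqrt{q(1-q)}\,dq=\pi/8$ gives $\kappa\to8/\pi$ and $c\to\pi^2/8$.
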